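\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode,parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\mathbb A}
\newcommand{\R}{\mathbb R}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Fl}{\mathsf F}
\newcommand{\Fs}{\mathsf F_{\rm split}}
\newcommand{\Ps}{\Psi_{\rm split}}

\title{The Price of Adapting: Sharp Stationarity Floors\\ for Adam and SGD under Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

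\begin{abstract}
We determine the worst-case long-run stationarity gap of Adam on smooth nonconvex objectives whose gradients drift. In each fixed dimension $d\ge2$ and for fixed $\beta_1$, our bounds match up to constants at every step size and every stabilizer $\epsilon$. The lower bounds hold for all $(\beta_1,\beta_2)$, and the upper bounds hold when $\beta_2$ is close to one. Let $\rho\le1$ be the normalized drift-to-noise ratio. Tuned SGD has gap $\Theta(\rho^{2/5})$, whereas tuned Adam with a small stabilizer has the larger gap $\Theta(\rho^{1/3})$. When drift and noise act on separate, uncoupled coordinates, the order reverses: Adam attains $\Theta(\rho^{1/2})$ and SGD stays at $\Theta(\rho^{2/5})$. The two effects obey a sharp tradeoff. Any setting of Adam that gains a factor $\Lambda$ over SGD on uncoupled problems loses a factor of order at least $\Lambda^{3/2}$ in general. We also show that holding $\beta_2$ fixed costs at least half the exponent of gradient descent, even without noise. Finally, a simple rule that switches between Adam and SGD attains the better rate on both classes at once.
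\end{abstract}

\section{Introduction}
Consider a learner that sees one stochastic gradient per round and must stay close to stationarity for a sequence of smooth, possibly nonconvex risks
\begin{equation}\tag{Opt}\label{eq:opt}
G_t(\bt)=\E_{X_t\sim\Pi_t}[g(\bt,X_t)],\qquad \bt\in\R^d .
\end{equation}
Because $\Pi_t$ keeps changing, the average squared gradient need not tend to zero. It settles at a \emph{floor}, and optimizers can be ranked by the height of that floor.

Sahu, Sarkar, Hogan and Wells \cite{SSHW} recently gave upper bounds on tracking and stationarity floors for Adam \cite{KB}, and asked when its preconditioner helps or hurts relative to stochastic gradient descent (SGD). Their bounds and experiments suggest that Adam is preferable when noise dominates and SGD when drift dominates. Upper bounds alone cannot establish either ordering. They left two problems open. The first is to prove lower bounds for Adam on general $L$-smooth objectives, and so find the true dependence on drift, noise and hyperparameters. The second is to design an optimizer that switches between update rules. Both lead to the following question:

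\begin{center}
\begin{minipage}{0.92\linewidth}\centering\itshape
How high is the floor of Adam on smooth drifting objectives, and on which problems does it lie above or below the floor of SGD?
\end{minipage}
\end{center}

\textbf{Our contributions.} We answer this question for bounded losses with bounded stochastic gradients under a gradient-variation budget. Table~\ref{tab:rates} lists the tuned rates in terms of the drift-to-noise ratio $\rho$ defined in \eqref{eq:params}.

\begin{enumerate}
\item \textbf{Matching bounds for unmodified Adam.} We find the order of Adam's worst-case floor at every step size and every $\epsilon$ (Theorem~\ref{thm:main}). No choice of $(\beta_1,\beta_2)$ evades the lower bound. With a small stabilizer, Adam has a worse drift exponent than SGD, so it is not minimax optimal. The ratio of the two floors grows as noise becomes more dominant.

\item \textbf{A sharp tradeoff between Adam and SGD.} On \emph{split} problems, where noise and drift occupy different uncoupled coordinates, Adam has the better exponent. We determine the frontier between this gain and the loss on general problems (Corollary~\ref{cor:frontier}).

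\item \textbf{The cost of forgetting.} With fixed $(\beta_1,\beta_2)$, $\beta_1^2<\beta_2$, and a small stabilizer, Adam's floor is at least of order $\rho^{1/3}$ even with exact gradients in one dimension. Gradient descent attains $\rho^{2/3}$ there (Theorem~\ref{thm:memory}).

\item \textbf{A switching rule that beats the frontier.} A rule with no tuning parameters competes with the best of any finite list of optimizers (Theorem~\ref{thm:switch}). Applied to Adam and SGD, it has a pair of guarantees that no setting of either has.
\end{enumerate}

\begin{table}[h]\centering
\caption{Order of the optimally tuned floor for $\rho\le1$ and fixed $d\ge2$. Here $\sigma$ bounds the stochastic gradients and $\chi=1+\sigma/\epsilon$. Each entry is both an upper and a lower bound.}\label{tab:rates}
\begin{tabular}{lcc}\toprule
 & General problems & Split problems\\\midrule
SGD, with or without momentum & $\rho^{2/5}$ & $\rho^{2/5}$\\
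Adam, $\epsilon\le\sigma\rho^{1/3}$ & $\rho^{1/3}$ & $\rho^{1/2}$\\
Adam, any $\epsilon>0$ & $\min\{\rho^{1/3},\chi^{1/5}\rho^{2/5}\}$ & $\max\{\rho^{1/2},\chi^{-2/5}\rho^{2/5}\}$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
For a fixed objective, Adam converges at the usual nonconvex rates when $\beta_2$ is close enough to one \cite{DBBU,Zhang}, and it can have lighter error tails than SGD \cite{JLZ}. The non-convergence examples of \cite{RKK,HM} exploit fluctuations of the second-moment estimate. In our main construction that estimate is constant in time, which is why no choice of $\beta_2$ helps. Toint \cite{Toint} observed that fixed-step Adam can see the same nonzero gradient forever. We use a version of that example to exclude very large steps.

Under drift, sharp guarantees for SGD are known for strongly convex losses \cite{BGZ,CDH}, and Sahu, Hogan and Wells \cite{SHW} prove lower bounds for momentum SGD there under gradient-variation budgets. Sarkar, Mandal and Wells \cite{SMW} give minimax bounds for tracking a moving root with Shampoo. Besides \cite{SSHW}, the closest analysis of Adam is that of Zheng, Jin and Guo \cite{ZJG}, who bound its tracking and prediction errors under sector conditions. Stationarity as an online criterion goes back to Hazan, Singh and Zhang \cite{HSZ}. Guan, Zhou and Liang \cite{GZL} give matching bounds for online gradient descent when variation is measured in function values, and Hallak \cite{Hallak} studies stationarity regret under a gradient-variation budget. We are not aware of an earlier separation between the drift exponents of tuned Adam and tuned SGD for nonconvex stationarity.

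Our upper bounds use known tools: freezing the objective on blocks \cite{BGZ}, a virtual iterate for momentum \cite{GFJ}, and a logarithmic telescoping sum with a predictable proxy for the preconditioner \cite{WWB,DBBU,SSHW}. Fitting a function to a prescribed trajectory is a technique of Cartis, Gould and Toint \cite{CGT}. Our switching rule is a form of regret balancing \cite{APP}, with squared gradients estimated by a product of two samples as in \cite{ZCO}. The main new ingredients are the coupled construction of Lemma~\ref{lem:conveyor} and the momentum-independent bound of Lemma~\ref{lem:noise}.

\section{Preliminaries}
Vectors are written in bold and $\norm\cdot$ is the Euclidean norm. Squares, square roots and quotients of vectors are taken coordinatewise. A function is $L$-smooth if its gradient is $L$-Lipschitz, and its \emph{range} is its supremum minus its infimum. We write $(x)_+=\max\{x,0\}$.

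\subsection{Problem setup}
An optimizer starts at $\bt_1=\bv0$. In round $t$ it plays $\bt_t$ and receives a stochastic gradient $\bv g_t$. We use the predictable model of distribution shift from \cite{SHW,SSHW}, in which the objective and the noise law may depend on the past. Fix $L,\Gamma,\sigma,\nu>0$ with $\sigma^2\le L\Gamma$.

\begin{assumption}[Predictable shift and bounded gradients]\label{as:1}
For some filtration $(\mathcal F_t)$, the pair $(\bt_t,G_t)$ is $\mathcal F_{t-1}$-measurable and $\bv g_t$ is $\mathcal F_t$-measurable. Moreover, $\E[\bv g_t\mid\mathcal F_{t-1}]=\nabla G_t(\bt_t)$ and $\norm{\bv g_t}\le\sigma$.
\end{assumption}

\begin{assumption}[Smooth bounded objectives]\label{as:2}
Each $G_t:\R^d\to\R$ is $L$-smooth and has range at most $\Gamma$.
\end{assumption}

\begin{assumption}[Gradient-variation budget]\label{as:3}
The drifts $\delta_t:=\sup_{\bt}\norm{\nabla G_t(\bt)-\nabla G_{t-1}(\bt)}$ satisfy $\E\sum_{t=2}^T\delta_t\le\nu T$.
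\end{assumption}

A run of length $T$ that satisfies these assumptions is \emph{admissible}. It has the form \eqref{eq:opt}, with sample loss $G_t(\bt)+\langle\bv g_t-\nabla G_t(\bt_t),\bt\rangle$. The run is \emph{split} if, for a fixed set $I$ of coordinates,
\[
G_t(\bt)=\sum_{i\in I}G_{t,i}(\theta_i)+H(\bt_{I^c}),
\]
where $H$ does not depend on $t$ and the coordinates of $\bv g_t$ in $I$ are noiseless.

The \emph{floor} of an optimizer is
\[
\Fl:=\limsup_{T\to\infty}\ \sup_{\text{admissible runs}}\ \frac1{\sigma^2T}\sum_{t=1}^T\E\norm{\nabla G_t(\bt_t)}^2 .
\]
Restricting the supremum to split runs defines $\Fs$, so $\Fs\le\Fl\le1$. We use the Euclidean norm, rather than the preconditioned norm of \cite{SSHW}, so that all optimizers are measured on one scale.

For $\alpha,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$, Adam starts from $\bv m_0=\bv v_0=\bv0$ and sets
\begin{equation}\tag{Adam}
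\begin{gathered}
\bv m_t=\beta_1\bv m_{t-1}+(1-\beta_1)\bv g_t,\qquad \bv v_t=\beta_2\bv v_{t-1}+(1-\beta_2)\bv g_t^2,\\
\widehat{\bv m}_t=\frac{\bv m_t}{1-\beta_1^t},\qquad \widehat{\bv v}_t=\frac{\bv v_t}{1-\beta_2^t},\qquad
\bt_{t+1}=\bt_t-\alpha\frac{\widehat{\bv m}_t}{\sqrt{\widehat{\bv v}_t}+\epsilon}.
\end{gathered}
\end{equation}
Our results are expressed through three dimensionless numbers:
\begin{equation}\label{eq:params}
\rho:=\frac{L\Gamma\nu}{\sigma^3},\qquad \gamma:=\frac{L\alpha}{\sigma+\epsilon},\qquad \chi:=1+\frac\sigma\epsilon .
\end{equation}
They are the drift-to-noise ratio, the normalized step size, and a bound on the condition number of the preconditioner. By SGD we mean the update $\bt_{t+1}=\bt_t-(\gamma/L)\widehat{\bv m}_t$, for which we set $\chi=1$. This is plain SGD when $\beta_1=0$ and momentum SGD otherwise.

\section{Theoretical Results}

\subsection{Sharp floors for Adam and SGD}
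Our main result identifies both floors at every step size. The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}. All remaining proofs are in Appendix~\ref{app:rest}.

\begin{theorem}[Matching bounds on the stationarity floor]\label{thm:main}
Let $d\ge2$ and define
\begin{align*}
\Psi&:=\min\Big\{1,\ \gamma+\min\big\{(\rho/\gamma)^{1/2},\ \chi^{1/3}(\rho/\gamma)^{2/3}\big\}\Big\},\\
\Ps&:=\min\Big\{1,\ \gamma+\max\big\{\rho/\gamma,\ \chi^{-2/3}(\rho/\gamma)^{2/3}\big\}\Big\}.
\end{align*}
There are a universal constant $c>0$ and a constant $C$ depending only on $\beta_1$ such that the following hold.
\begin{enumerate}
\item \textbf{(Lower bound).} For all $\alpha,\epsilon,\beta_1,\beta_2$, Adam has $\Fl\ge c\,\Psi$ and $\Fs\ge c\,\Ps$.
\item \textbf{(Upper bound).} If $1-\beta_2\le\min\{(1-\beta_1)/2,\ \gamma^4\sigma^4/(L\Gamma)^2\}$, Adam has $\Fl\le Cd\,\Psi$ and $\Fs\le Cd\,\Ps$.
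\item \textbf{(SGD).} Both floors of SGD lie between $c$ and $C$ times $\min\{1,\gamma+(\rho/\gamma)^{2/3}\}$.
\end{enumerate}
\end{theorem}

Minimizing over $\gamma$ gives Table~\ref{tab:rates}, and each entry is attained by taking $\gamma$ equal to that entry. For $\rho\ge1$ all these floors have order one.

\paragraph{Comparison with SGD.}
Both methods pay a term $\gamma$ for noise. They differ in the drift term, which is $(\rho/\gamma)^{2/3}$ for SGD. Until it saturates, preconditioning divides this term by $\chi^{2/3}$ on split problems and multiplies it by $\chi^{1/3}$ in general. The ratio of drift to noise therefore does not by itself decide which method is better.

The two effects have the same cause. Adam moves quickly along a coordinate whose gradient is small and noiseless. If that coordinate is uncoupled, speed helps it keep up with drift. But speed also means that a very shallow moving slope, which uses little of the drift budget, does a large amount of work on the iterate. A weak coupling can pass this work to a noisy coordinate. Adam is slow there, so the same work sustains a much larger gradient.

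\paragraph{The role of $\epsilon$.}
As $\rho\to0$, tuned Adam stays within a constant factor of SGD on general problems if and only if $\epsilon/\sigma$ stays bounded below. This quantifies the stabilizing effect of $\epsilon$ discussed in \cite{SSHW}. For $\epsilon/\sigma=10^{-8}$, the second row of Table~\ref{tab:rates} applies to all $\rho\in[10^{-24},1]$.

The two columns of Table~\ref{tab:rates} use different step sizes. A single setting faces the following tradeoff.

\begin{corollary}[The frontier between gain and loss]\label{cor:frontier}
Let $d\ge2$ and $\rho\le1$. Every setting of Adam or SGD satisfies
\[
\Fl^{2}\cdot\Fs^{3}\ \ge\ c\,\rho^2
\]
for a universal $c>0$. Conversely, for each $\Lambda\in(1,\rho^{-1/10}]$, some setting of Adam has $\Fs\le Cd\,\rho^{2/5}/\Lambda$ and $\Fl\le Cd\,\Lambda^{3/2}\rho^{2/5}$, with $C$ universal.
\end{corollary}

The floor of SGD is dimension-free. The next result shows that Adam's is not.

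\begin{theorem}[Dependence on the dimension]\label{thm:dim}
Let $d\ge2$, $\rho\le d^{-11}$ and $\epsilon\le\sigma\rho^{1/3}/\sqrt d$. Then the infimum of Adam's floor $\Fl$ over $(\alpha,\beta_1,\beta_2)$ lies within universal constant factors of $\sqrt d\,\rho^{1/3}$.
\end{theorem}

\subsection{The cost of a fixed second-moment memory}
The upper bound in Theorem~\ref{thm:main} takes $\beta_2$ close to one. One might expect a short memory to be preferable under drift, at least when there is no noise to average. In the worst case the opposite is true.

\begin{theorem}[Fixed memory with exact gradients]\label{thm:memory}
Fix $\beta_1^2<\beta_2<1$. There are $c,\rho_0>0$, depending only on $(\beta_1,\beta_2)$, such that the following holds. For $\rho\le\rho_0$, $\epsilon\le\sigma\rho^{1/3}$ and every $\alpha$, Adam's floor over one-dimensional runs with exact gradients is at least $c\rho^{1/3}$. Over runs with exact gradients in any dimension, tuned gradient descent has floor $\mathcal O(\rho^{2/3})$.
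\end{theorem}

One-dimensional exact-gradient runs are split. Hence Adam's rate $\rho^{1/2}$ on split problems is lost when its memory is held fixed as the drift decreases.

\section{Switching between update rules}
Corollary~\ref{cor:frontier} restricts each single setting of Adam, but not a method that observes its own performance. Algorithm~\ref{alg:switch} keeps several optimizers and always plays the one whose estimated cumulative gap is smallest. Both queries in each pair count toward its floor.

\begin{algorithm}[h]
\caption{Switching by gap balancing}\label{alg:switch}
\begin{algorithmic}[1]
\Require optimizers $\mathcal A_1,\dots,\mathcal A_K$, each with its own state and a score initialized at $0$
\For{$t=1,3,5,\dots$}
\State Let $j$ be the first index with the smallest score
\State Play the current iterate of $\mathcal A_j$ in rounds $t$ and $t+1$, receiving $\bv g_t$ and $\bv g_{t+1}$
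\State Update $\mathcal A_j$ with $\bv g_t$, and add $\langle\bv g_t,\bv g_{t+1}\rangle$ to its score
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Best of several optimizers]\label{thm:switch}
Algorithm~\ref{alg:switch} satisfies
\[
\Fl\le2K\min_j\Fl(\mathcal A_j)+6K\rho,\qquad \Fs\le2K\min_j\Fs(\mathcal A_j)+6K\rho .
\]
\end{theorem}

Take $K=2$, with tuned SGD and with Adam tuned for split problems. Then $\Fl=\mathcal O(\rho^{2/5})$ and $\Fs=\mathcal O(d\rho^{1/2})$ hold together, so $\Fl^2\cdot\Fs^3=\mathcal O(d^3\rho^{23/10})$. For small $\rho$ this is beyond the frontier of Corollary~\ref{cor:frontier}. If we know only that $\rho\in[\rho_{\min},1]$, dyadic grids of step sizes give the same rates up to a factor $\mathcal O(\log(2/\rho_{\min}))$.

\section{Conclusion}
We have determined the worst-case stationarity floors of Adam and SGD under gradient drift. With a small stabilizer, preconditioning raises the drift exponent from $2/5$ to $1/2$ on split problems and lowers it to $1/3$ in general. No setting of Adam keeps the gain without a loss, but switching does.

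Our model differs from the projected, sub-Gaussian model of \cite{SSHW}: the domain is $\R^d$, stochastic gradients are bounded, and the guarantees hold in expectation. Our lower bounds concern Adam and SGD, not all algorithms. They are worst-case statements whose instances depend on the hyperparameters and may react to past noise, so they do not contradict experiments with random-walk drift. Sharp floors on a fixed compact domain, and under such benign drift, are not addressed here.

\begin{thebibliography}{99}\small
\bibitem{APP} Y. Abbasi-Yadkori, A. Pacchiano and M. Phan. Regret balancing for bandit and RL model selection. arXiv preprint, 2020.
\bibitem{BGZ} O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 2015.
\bibitem{CGT} C. Cartis, N. Gould and Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.}, 2010.
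\bibitem{CDH} J. Cutler, D. Drusvyatskiy and Z. Harchaoui. Stochastic optimization under distributional drift. \emph{JMLR}, 2023.
\bibitem{DBBU} A. D\'efossez, L. Bottou, F. Bach and N. Usunier. A simple convergence proof of Adam and Adagrad. \emph{TMLR}, 2022.
\bibitem{GFJ} E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. \emph{ECC}, 2015.
\bibitem{GZL} Z. Guan, Y. Zhou and Y. Liang. On the hardness of online nonconvex optimization with single oracle feedback. \emph{ICLR}, 2024.
\bibitem{Hallak} N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.
\bibitem{HSZ} E. Hazan, K. Singh and C. Zhang. Efficient regret minimization in non-convex games. \emph{ICML}, 2017.
\bibitem{HM} S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
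\bibitem{JLZ} R. Jin, Y. Liang and S. Zou. Why Adam can beat SGD: second-moment normalization yields sharper tails. arXiv:2603.03099, 2026.
\bibitem{KB} D. Kingma and J. Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{RKK} S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem{SHW} S. Sahu, C. J. Hogan and M. T. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238, 2026.
\bibitem{SSHW} S. Sahu, A. Sarkar, C. J. Hogan and M. T. Wells. Adapt or forget: provable tradeoffs between Adam and SGD in nonstationary optimization. arXiv:2605.04269, 2026.
\bibitem{SMW} A. Sarkar, N. Mandal and M. T. Wells. Minimax optimality of Shampoo for nonstationary stochastic optimization. arXiv:2610.16923, 2026.
\bibitem{Toint} Ph. Toint. Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example. arXiv preprint, 2023.
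\bibitem{WWB} R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. \emph{ICML}, 2019.
\bibitem{Zhang} Y. Zhang, B. Li, C. Chen, Z.-Q. Luo and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.
\bibitem{ZJG} X. Zheng, Y. Jin and L. Guo. Analysis of Adam algorithms for stochastic dynamic systems. arXiv:2606.28879, 2026.
\bibitem{ZCO} Z. Zhuang, A. Cutkosky and F. Orabona. Surrogate losses for online learning of stepsizes in stochastic non-convex optimization. \emph{ICML}, 2019.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Normalization and notation}
Replace $G_t(\bt)$ by $(L/\sigma^2)G_t(\sigma\bt/L)$, $\bv g_t$ by $\bv g_t/\sigma$, and $(\alpha,\epsilon)$ by $(L\alpha/\sigma,\epsilon/\sigma)$. This rescales the iterates and preserves $\rho,\gamma,\chi$ and both floors. We may therefore assume
\[
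L=\sigma=1,\qquad\Gamma\ge1,\qquad\rho=\Gamma\nu,\qquad\text{and, for Adam,}\quad\gamma=\frac{\alpha}{1+\epsilon},\quad\chi=\frac{1+\epsilon}{\epsilon}.
\]
Throughout the appendix we write
\[
\tau:=\frac\rho\gamma,\qquad\mu_i:=1-\beta_i,\qquad\nabla_t:=\nabla G_t(\bt_t),\qquad\Av[Y_t]:=\frac1T\sum_{t=1}^T\E Y_t,\qquad S:=\Av\norm{\nabla_t}^2 .
\]
A term $o(1)$ tends to zero as $T\to\infty$, uniformly over runs, with all parameters fixed.

\section{Proofs of the lower bounds}\label{app:lower}
In this section each coordinate of $\bv g_t$ has constant magnitude. If $|g_{t,i}|=h\in(0,1]$ for all $t$, then $\widehat v_{t,i}=h^2$ for every $\beta_2$. Both Adam and SGD then take the form
\begin{equation}\label{eq:gain}
\theta_{t+1,i}=\theta_{t,i}-k(h)\,\widehat m_{t,i},\qquad k(h):=\frac\gamma{\phi(h)},\qquad\phi(h):=h+\frac{1-h}\chi .
\end{equation}
The function $\phi$ is nondecreasing, and $\max\{h,1/\chi\}\le\phi(h)\le\min\{1,h+1/\chi\}$. We treat the two methods together. One-dimensional runs are embedded in $\R^d$ by making the objective constant in the other coordinates.

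\subsection{The floor caused by the step size}

\begin{lemma}[Very large steps; cf.\ \cite{Toint}]\label{lem:alias}
If $h\le1/2$ and $k(h)\ge2\pi$, there is a one-dimensional admissible run with a fixed objective, exact gradients and $\nabla_t=-h$ for all $t$.
\end{lemma}
\begin{proof}
Let $s=hk(h)$, $j=\lfloor s/(2\pi h)\rfloor\ge1$ and $\lambda=s/(2\pi j)\in[h,2h]$. The function $G(\theta)=-h\lambda\sin(\theta/\lambda)$ is $1$-smooth and has range at most $4h^2\le1$. Its derivative equals $-h$ on $s\mathbb Z$, so \eqref{eq:gain} gives $\theta_t=(t-1)s$ by induction.
\end{proof}

\begin{lemma}[Step-size floor for every momentum]\label{lem:noise}
For a universal $c>0$ and all hyperparameters, $\Fs\ge c\min\{1,\gamma\}$.
\end{lemma}
\begin{proof}
If $\gamma\ge2\pi$, apply Lemma~\ref{lem:alias} with $h=1/2$. Otherwise let $h=1/40$ and use the fixed objective $G(\theta)=-\frac12\cos(h\theta)$. Put $z_t=h\theta_t$ and $g_t=hs_t$, where $s_t\in\{-1,1\}$ has conditional mean $\frac12\sin z_t$. This run is admissible and split.

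Write $\beta=\beta_1$, $\mu=\mu_1$, $\ell=h^2k(h)$, $\omega=\mu\ell$ and $p_t=hk(h)m_t$. Then $h^2\gamma\le\ell\le h\gamma<1/6$, and
\[
p_t=\beta p_{t-1}+\omega s_t,\qquad|p_t|\le\ell,\qquad|z_{t+1}-z_t+p_t|\le\beta^t .
\]
Abbreviate $(z,p)=(z_t,p_{t-1})$ and $(z',p')=(z_{t+1},p_t)$. Pass to a subsequence of horizons along which the finitely many averages below converge, and let $\Av$ denote the limit. These limits are invariant under a time shift, and we may take $z=z'+p'$ in them because the error is summable. Set
\[
X=\Av[\sin^2z],\qquad Z=\Av[p^2],\qquad U=\Av[p^4].
\]
For smooth periodic $f$ we have $\Av[f(z+p)]=\Av[f(z)]$. Taylor's formula gives $|\Av[f'(z)p]|\le\frac12\norm{f''}_\infty Z$. In particular,
\[
|\Av[p\sin z]|\le Z/2,\qquad|\Av[p\sin z\cos z]|\le Z/2 .
\]

\emph{Second moment.} We have $\E[p'^2\mid\mathcal F_{t-1}]=\beta^2p^2+\beta\omega p\sin z+\omega^2$. Averaging gives
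\begin{equation}\label{eq:Z}
\omega^2\le(2\mu+\omega/2)Z\le3\mu Z,\qquad\text{that is,}\qquad Z\ge\omega\ell/3 .
\end{equation}

\emph{Fourth moment.} Shift invariance of the average of $p^2\cos z$ gives
\[
0=\Av\big[p^2(\cos z-\cos(z+p))\big]+\Av\big[(p'^2-p^2)\cos z\big].
\]
The first term is within $U/2$ of $\Av[p^3\sin z]$. The second has modulus at most $2\mu Z+\omega Z/2+\omega^2\le6\mu Z$. Hence $|\Av[p^3\sin z]|\le U/2+6\mu Z$. Expanding $p'^4$ and averaging,
\[
\mu U\le(1-\beta^4)U\le2\omega(U/2+6\mu Z)+6\omega^2Z+\omega^3Z+\omega^4\le\omega U+22\omega\mu Z .
\]
Since $\omega\le\mu/2$, this yields $U\le44\omega Z$.

\emph{From velocity to gradient.} Take $f=\sin^2$, so that $f''=2-4\sin^2$ and $|f'''|\le4$. By Cauchy--Schwarz,
\[
Y:=\tfrac12\Av[f''(z)p^2]\ge Z-2\sqrt{XU}.
\]
Taylor's formula and shift invariance give
\[
\Av[f'(z)p]\ge-Y-\ell Z,\qquad\Av[f'(z)p']=\Av[f'(z+p)p]\ge\Av[f'(z)p]+2Y-2\ell Z .
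\]
The recursion for $p'$ and the bound $|f'(z)\sin z|\le2\sin^2z$ give $\Av[f'(z)p']\le\beta\Av[f'(z)p]+\omega X$. Combining these three inequalities, $(2-\mu)Y\le\omega X+3\ell Z$. Therefore $Y\le\omega X+Z/2$, and
\[
Z/2\le\omega X+2\sqrt{44\omega XZ}\le177\omega X+Z/4 .
\]
With \eqref{eq:Z}, this gives $X\ge\ell/2124$. The average squared gradient is $h^2X/4\ge c\gamma$.
\end{proof}

\subsection{The floor caused by drift}
For $b>0$ define the ramp $\psi_b$ by $\psi_b(0)=0$ and
\[
\psi_b'(x)=b\min\{1,(2-6b|x|/\Gamma)_+\}.
\]
It has range $\Gamma/2$ and is $(6b^2/\Gamma)$-smooth. Its slope lies in $[0,b]$ and equals $b$ for $|x|\le\Gamma/(6b)$. A moving ramp imitates an endless slope.

\begin{lemma}[A moving slope]\label{lem:pump}
Let $0<b\le1/5$, and let $x_1\le x_2\le\cdots$ be deterministic. There are $\frac12$-smooth functions $P_t:\R\to\R$ of range at most $\Gamma/2$ such that
\[
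P_t'(x_t)=-b,\qquad\sup_x|P_{t+1}'(x)-P_t'(x)|\le\frac{6b^2}\Gamma\min\{x_{t+1}-x_t,\ 4b\}.
\]
\end{lemma}
\begin{proof}
Let $\Phi$ be an antiderivative of $x\mapsto(1-\inf_t|x-x_t|/(4b))_+$. Then $0\le\Phi'\le1$, $\Phi'(x_t)=1$, and $\Phi(x_{t+1})-\Phi(x_t)\le\min\{x_{t+1}-x_t,4b\}$. Set $P_t(x)=-\psi_b(\Phi(x)-\Phi(x_t))$. Its derivative $-\psi_b'(\Phi(x)-\Phi(x_t))\Phi'(x)$ is Lipschitz with constant $6b^2/\Gamma+1/4\le1/2$. The other claims follow from the properties of $\psi_b$.
\end{proof}

The next lemma is the main construction. The first $d-1$ coordinates are noiseless and descend a moving slope of size $b$. The last coordinate is noisy and descends a ramp of slope $\eta\ge b$. That ramp is tilted so that the mean velocity of the iterate is parallel to its level sets. The iterate therefore makes no net progress down it, and the ramp needs to move only to follow the noise.

\begin{lemma}[Coupling fast and slow coordinates]\label{lem:conveyor}
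Let $d\ge2$, $0<\eta\le1/10$ and $\bar\kappa=2\eta/\sqrt{d-1}+\sqrt{2/\chi}$. If
\begin{equation}\label{eq:budget}
\eta^3\big(\min\{48\gamma\bar\kappa,\ 192\bar\kappa^3\}+204\gamma^2\big)<\rho,
\end{equation}
then $\Fl\ge\eta^2$ for all $\beta_1,\beta_2$.
\end{lemma}
\begin{proof}
Put $n=d-1$ and $\gamma_0=k(1/2)\in[\gamma,2\gamma]$. The continuous map $b\mapsto b^2k(b/\sqrt n)$ tends to $0$ as $b\to0$ and is at least $\eta^2\gamma_0$ at $b=\eta$. Choose $b\in(0,\eta]$ with $b^2k(b/\sqrt n)=\eta^2\gamma_0$, and let $\kappa=b/\eta\le1$. Then
\[
\kappa^2=\frac{\phi(b/\sqrt n)}{\phi(1/2)}\le\frac{2\kappa\eta}{\sqrt n}+\frac2\chi,\qquad\text{so}\qquad\kappa\le\bar\kappa .
\]

\emph{The trajectory.} Feed the optimizer independent vectors
\[
\bv g_t=\big(-b/\sqrt n,\dots,-b/\sqrt n,\ \pm\tfrac12\big),
\]
whose last coordinate has mean $-\eta$. Then $\norm{\bv g_t}\le1$, and $\xi_t:=g_{t,d}+\eta$ is centered with $|\xi_t|\le1$. Define the linear forms
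\[
x(\bt)=n^{-1/2}\sum_{i\le n}\theta_i,\qquad z(\bt)=\theta_d-\kappa x(\bt).
\]
Let $q_t=\mu_1\sum_{s\le t}\beta_1^{t-s}\xi_s$ and $\widehat q_t=q_t/(1-\beta_1^t)$. By \eqref{eq:gain}, $x(\bt_t)$ increases by $bk(b/\sqrt n)=\gamma_0\eta/\kappa$ in each round, and $\theta_{t,d}$ changes by $\gamma_0(\eta-\widehat q_t)$. The mean motions cancel in $z$. Using $\widehat q_t=q_t+\beta_1^t\widehat q_t$, we obtain
\[
z(\bt_{t+1})=\mu_1\sum_{s\le t}\beta_1^{t-s}M_s+R_t,\qquad M_t:=-\gamma_0\sum_{s\le t}\xi_s,\qquad R_t:=-\gamma_0\sum_{s\le t}\beta_1^s\widehat q_s .
\]
The sequence $R_t$ has total variation at most $\gamma_0/\mu_1$.

\emph{Following the noise.} Let $D=\Gamma/(6\eta)$ and $\bar M_0=0$. Set $\bar M_t=M_t$ if $|M_t-\bar M_{t-1}|>D$, and $\bar M_t=\bar M_{t-1}$ otherwise. In both cases $|M_t-\bar M_t|\le D$ and
\[
(M_{t-1}-\bar M_{t-1}-\gamma_0\xi_t)^2=(M_t-\bar M_t)^2+(\bar M_t-\bar M_{t-1})^2 .
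\]
Taking expectations and summing gives $\E\sum_{t\le T}(\bar M_t-\bar M_{t-1})^2\le T\gamma_0^2$. Every nonzero jump exceeds $D$, so the expected total variation of $\bar M$ up to time $T$ is at most $T\gamma_0^2/D$. Define the predictable centers
\[
\zeta_1=0,\qquad\zeta_{t+1}=\mu_1\sum_{s\le t}\beta_1^{t-s}\bar M_s+R_t .
\]
Exponential averaging increases neither the supremum norm nor the total variation. Hence
\begin{equation}\label{eq:follow}
|z(\bt_t)-\zeta_t|\le D,\qquad\E\sum_{t=2}^T|\zeta_t-\zeta_{t-1}|\le\frac{T\gamma_0^2}D+\frac{\gamma_0}{\mu_1}.
\end{equation}

\emph{The objectives.} Take $P_t$ from Lemma~\ref{lem:pump} with slope $2b\le1/5$ and the deterministic points $x(\bt_t)$. Define
\[
G_t(\bt)=P_t(x(\bt))-\psi_\eta(z(\bt)-\zeta_t).
\]
This function is predictable and has range at most $\Gamma$. Since $\norm{\nabla z}^2\le2$, its smoothness constant is at most $\frac12+12\eta^2\le1$. By \eqref{eq:follow}, the iterate lies on the linear part of $\psi_\eta$. With $\bv e_d$ the last coordinate vector,
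\[
\nabla G_t(\bt_t)=(-2b+\kappa\eta)\nabla x-\eta\bv e_d=-b\nabla x-\eta\bv e_d=\E[\bv g_t\mid\mathcal F_{t-1}].
\]
So Assumptions~\ref{as:1} and~\ref{as:2} hold, and $\norm{\nabla_t}\ge\eta$ in every round.

It remains to check the drift budget. In each round, $P_t$ contributes at most
\[
\frac{24b^2}\Gamma\min\Big\{\frac{\gamma_0\eta}\kappa,8b\Big\}\le\frac{\eta^3}\Gamma\min\{48\gamma\bar\kappa,192\bar\kappa^3\}.
\]
By \eqref{eq:follow}, the second ramp contributes on average at most
\[
\sqrt2\cdot\frac{6\eta^2}\Gamma\cdot\frac{\gamma_0^2}D+o(1)\le\frac{204\gamma^2\eta^3}\Gamma+o(1),
\]
where we used $\Gamma\ge1$. By \eqref{eq:budget}, the sum is below $\rho/\Gamma=\nu$ for all large $T$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
For the split floor, let
\[
b=\tfrac15\min\big\{1,\max\{\tau^{1/2},(\tau/\chi)^{1/3}\}\big\}.
\]
Apply Lemma~\ref{lem:pump} with $x_t=(t-1)bk(b)$, and run the optimizer on $P_t$ with exact gradients. By \eqref{eq:gain} its iterates are $x_t$, so $|\nabla_t|=b$. Since $\phi(b)\ge\max\{b,1/\chi\}$, we have $6b^3\le\tau\phi(b)$. The drift per round is therefore at most $6b^3k(b)/\Gamma\le\nu$. Thus $\Fs\ge b^2$, and Lemma~\ref{lem:noise} gives $\Fs\ge c\Ps$.

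For the general floor, let $\eta=\frac1{10}\min\{1,\tau^{1/4},\chi^{1/6}\tau^{1/3}\}$. If $\gamma>\eta^2$, Lemma~\ref{lem:noise} already gives $\Fl\ge c\Psi$. Otherwise $\gamma\le\eta^2\le\eta/10$, and the left side of \eqref{eq:budget} is at most
\[
\gamma\big(117\eta^4+68\eta^3\chi^{-1/2}\big)\le0.08\,\gamma\tau<\rho .
\]
Hence $\Fl\ge\eta^2\ge c\Psi$. The case $\chi=1$ gives the lower bound for SGD.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}
In this section $C$ depends only on $\beta_1$, and Adam has $\mu_2\le\mu_1/2$. Let $\bv a_t=\sqrt{\bv v_t}+\epsilon$ for Adam. For SGD, let $\bv a_t$ be the all-ones vector and $\alpha=\gamma$. Define
\[
\bv w_t=\frac{\bv g_t}{\bv a_t},\qquad\bv u_t=\frac{\bv m_t}{\bv a_t},\qquad\bv r_t=\bv u_t-\beta_1\bv u_{t-1}-\mu_1\bv w_t,\qquad W=\Av\norm{\bv w_t}^2 .
\]
For Adam, bias correction changes the step $\alpha\bv u_t$ by at most $\alpha(\beta_1^t/\epsilon+\beta_2^{t/2}/\epsilon^2)$. For SGD it changes the step by at most $\alpha\beta_1^t$. These bounds are deterministic and summable, so they contribute $o(1)$ to all averages below.

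\begin{lemma}[Size of the steps]\label{lem:steps}
Both methods satisfy $\Av\norm{\bv u_t}^2\le4W$. SGD has $W\le1$ and $\bv r_t=\bv0$. Adam has
\[
W\le\frac{8d}{(1+\epsilon)^2}+o(1),\qquad\Av\norm{\bv r_t}\le\frac{Cd\sqrt{\mu_2}}{1+\epsilon}+o(1).
\]
\end{lemma}
\begin{proof}
For SGD the claims follow from convexity. For Adam, fix a coordinate and let $V_t=v_t+\epsilon^2\in[\epsilon^2,1+\epsilon^2]$. Since $\beta_2V_{t-1}+\mu_2g_t^2\le V_t\le a_t^2$,
\[
\mu_2w_t^2\le1-\beta_2V_{t-1}/V_t\le\log(V_t/V_{t-1})+\log(1/\beta_2).
\]
Summing and using $\log(1/\beta_2)\le2\mu_2$ gives $W\le2d+o(1)$. Also $W\le\epsilon^{-2}$, and the two bounds give the claim on $W$.

Next, $a_{t-1}/a_t\le\beta_2^{-1/2}$ and $\beta_1\beta_2^{-1/2}\le1-\mu_1/2$. So $|u_t|\le(1-\mu_1/2)|u_{t-1}|+(\mu_1/2)\cdot2|w_t|$. Squaring, using convexity and summing gives $\Av\norm{\bv u_t}^2\le4W$.

Finally, $r_t=\beta_1u_{t-1}(a_{t-1}/a_t-1)$. The bounds $a_t-a_{t-1}\le\sqrt{\mu_2}|g_t|$ and $\beta_2^{-1/2}\le1+\mu_2$ give $|a_{t-1}/a_t-1|\le\sqrt{\mu_2}(1+|w_t|)$. Hence $\Av\norm{\bv r_t}\le2\sqrt{\mu_2W}(1+\sqrt W)$ by Cauchy--Schwarz.
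\end{proof}

The next lemma freezes the objective until it has drifted by an amount proportional to a weight $A_t$. Letting the weight follow the preconditioner produces the faster rate on split problems.

\begin{lemma}[Weighted descent under drift]\label{lem:descent}
Let $A_t\in(0,\bar A]$ be predictable, with $A_0=A_1$, and let $\vartheta>0$ satisfy $\vartheta A_t\le2$ for all $t$. There are predictable vectors $\bv h_t$ with $\norm{\bv h_t}\le\vartheta A_t$ such that
\[
\Av\big[A_t\langle\nabla_t+\bv h_t,\bv w_t\rangle\big]\le\frac\rho{\alpha\vartheta}+\frac\Gamma\alpha\Av\big[(A_t-A_{t-1})_+\big]+C\bar A\big(\alpha W+\Av\norm{\bv r_t}\big)+o(1).
\]
\end{lemma}
\begin{proof}
Let $f_1=G_1-\inf G_1$. For $t\ge2$, keep $f_t=f_{t-1}$ if $\sup_{\bt}\norm{\nabla G_t(\bt)-\nabla f_{t-1}(\bt)}\le\vartheta A_t$. Otherwise \emph{refresh}, by setting $f_t=G_t-\inf G_t$. Put $\bv h_t=\nabla f_t(\bt_t)-\nabla_t$. At a refresh, $\vartheta A_t$ is less than the drift accumulated since the previous one. So the sum of $A_t$ over all refreshes is at most $\vartheta^{-1}\sum_t\delta_t$.

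Let $\bv y_t=\bt_t-(\alpha\beta_1/\mu_1)\bv u_{t-1}$. Since $0\le f_t\le\Gamma$, summation by parts gives
\[
\sum_{t=1}^TA_t\big(f_t(\bv y_t)-f_t(\bv y_{t+1})\big)\le\Gamma\Big(\bar A+\frac1\vartheta\sum_{t=2}^T\delta_t+\sum_{t=2}^T(A_t-A_{t-1})_+\Big).
\]
Up to the summable bias correction,
\[
\bv\Delta_t:=\bv y_t-\bv y_{t+1}=\frac\alpha{\mu_1}(\bv u_t-\beta_1\bv u_{t-1})=\alpha\bv w_t+\frac\alpha{\mu_1}\bv r_t .
\]
By smoothness,
\[
f_t(\bv y_t)-f_t(\bv y_{t+1})\ge\langle\nabla_t+\bv h_t,\bv\Delta_t\rangle-\norm{\bv y_t-\bt_t}\norm{\bv\Delta_t}-\tfrac12\norm{\bv\Delta_t}^2 .
\]
Lemma~\ref{lem:steps} bounds the averages of $\norm{\bv\Delta_t}^2$ and $\norm{\bv y_t-\bt_t}^2$ by $C\alpha^2W+o(1)$. Also $\norm{\nabla_t+\bv h_t}\le3$. Multiply the last display by $A_t/\alpha$, average, and use Assumption~\ref{as:3}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
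Since $S\le1$, we may assume $\gamma\le1$ and $\tau\le1$. Let $b\in(0,1]$.

\emph{SGD.} Lemma~\ref{lem:descent} with $A_t=1$ and $\vartheta=b$ gives
\begin{equation}\label{eq:sgd}
\tfrac12(S-b^2)\le\tau/b+C\gamma W+o(1).
\end{equation}
Take $b=\tau^{1/3}$ and use $W\le1$.

\emph{Adam on general runs.} The hypothesis on $\beta_2$ gives $\sqrt{\mu_2}\le\gamma^2/\Gamma\le\gamma$. In each coordinate, define the predictable proxy $\tilde a_t=\sqrt{\beta_2v_{t-1}+\mu_2}+\epsilon$. It satisfies
\[
\max\{\epsilon,\sqrt{\mu_2}\}\le\tilde a_t\le1+\epsilon,\qquad0\le\tilde a_t-a_t\le\sqrt{\mu_2}.
\]
So for every real $z$,
\[
\Big|z\Big(w_t-\frac{g_t}{\tilde a_t}\Big)\Big|\le\frac{\sqrt{\mu_2}\,|zw_t|}{\tilde a_t}\le\frac{z^2}{4\tilde a_t}+\sqrt{\mu_2}\,w_t^2 .
\]
Let $Q=\sum_i\Av[\nabla_{t,i}^2/\tilde a_{t,i}]\ge S/(1+\epsilon)$. Take $A_t=1+\epsilon$ and $\vartheta=b/(1+\epsilon)$ in Lemma~\ref{lem:descent}, so that $\norm{\bv h_t}\le b$. Apply the last display with $z=\nabla_{t,i}$ and with $z=h_{t,i}$. Using unbiasedness and $|h_{t,i}\nabla_{t,i}|\le h_{t,i}^2+\nabla_{t,i}^2/4$, we get
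\[
\Av\langle\nabla_t,\bv w_t\rangle\ge\tfrac34Q-\sqrt{\mu_2}W,\qquad|\Av\langle\bv h_t,\bv w_t\rangle|\le\tfrac14Q+\frac{5b^2}{4\epsilon}+\sqrt{\mu_2}W .
\]
Cauchy--Schwarz also gives $|\Av\langle\bv h_t,\bv w_t\rangle|\le b\sqrt W$. Lemmas~\ref{lem:steps} and~\ref{lem:descent} now yield
\begin{equation}\label{eq:general}
S\le C\Big(\frac\tau b+\min\{\sqrt d\,b,\ \chi b^2\}+d\gamma\Big)+o(1).
\end{equation}
The choices $b=\tau^{1/2}$ and $b=(\tau/\chi)^{1/3}$ give $\Fl\le Cd\,\Psi$.

\emph{Adam on split runs.} Adam acts coordinatewise. So the block $I^c$ and each coordinate in $I$ form admissible runs of their own. The block $I^c$ has no drift, and \eqref{eq:general} with $\tau=0$ and $b=\gamma$ bounds its contribution by $Cd\gamma+o(1)$.

Now consider one coordinate in $I$, and let $S$ refer to that coordinate. Here $g_t=\nabla_t$, so $a_t$ itself is predictable. Apply Lemma~\ref{lem:descent} with
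\[
A_t=a_t,\qquad\bar A=1+\epsilon,\qquad\vartheta=\min\{\tfrac12,b/\epsilon\}.
\]
Then $\vartheta A_t\le2$ and $(A_t-A_{t-1})_+\le\sqrt{\mu_2}$. Since $\Av[v_t]\le S$, the left side in the lemma is
\[
\Av[(\nabla_t+h_t)\nabla_t]\ge\tfrac12S-\tfrac12\vartheta^2\Av[a_t^2]\ge\tfrac12S-\vartheta^2(S+\epsilon^2)\ge\tfrac14S-b^2 .
\]
On the right side, $\rho/(\alpha\vartheta)\le2\tau+\tau/(\chi b)$ and $\Gamma\sqrt{\mu_2}/\alpha\le\gamma$. The remaining term is at most $C\gamma+o(1)$ by Lemma~\ref{lem:steps}. With $b=(\tau/\chi)^{1/3}$ we obtain
\[
S\le C\big(\gamma+\tau+(\tau/\chi)^{2/3}\big)+o(1).
\]
Summing over the coordinates completes the proof.
\end{proof}

\section{Proofs of the remaining results}\label{app:rest}

\subsection{Proof of Corollary~\ref{cor:frontier}}
By Theorem~\ref{thm:main}, it suffices to show $\Psi^2\Ps^3\ge\rho^2$. This is clear if $\Ps=1$, because $\Psi\ge\Ps$. Otherwise $\tau<1$, and $\Ps$ is at least each of $\gamma$, $\tau$ and $(\tau/\chi)^{2/3}$. Moreover, $\Psi\ge\tau^{1/2}$ or $\Psi\ge\chi^{1/3}\tau^{2/3}$. In either case $\Psi^2\Ps\ge\tau^2$, and so $\Psi^2\Ps^3\ge\tau^2\gamma^2=\rho^2$.

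For the converse, take $\beta_1=0$, $\gamma=\rho^{2/5}/\Lambda$, $\chi=\Lambda^{5/2}$, and $\beta_2$ close to one. Then $\tau=\Lambda\rho^{3/5}\le\gamma$, $(\tau/\chi)^{2/3}=\gamma$ and $\chi^{1/3}\tau^{2/3}=\Lambda^{3/2}\rho^{2/5}$. Apply Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:dim}}
The upper bound is \eqref{eq:general} with $\beta_1=0$, $\gamma=\rho^{1/3}/\sqrt d$ and $b=\rho^{1/3}$.

For the lower bound, let $\eta^2=c_0\sqrt{d-1}\,\rho^{1/3}\le c_0$, where $c_0$ is a small universal constant. If $\gamma>\eta^2$, use Lemma~\ref{lem:noise}. Otherwise, since $1/\chi\le\epsilon\le\rho^{1/3}/\sqrt d$ and $\rho\le d^{-11}$,
\[
\eta\bar\kappa\le\big(2c_0+\sqrt{2c_0}\big)\rho^{1/3},\qquad\gamma^2\eta^3\le\eta^7\le c_0^{7/2}d^{7/4}\rho^{7/6}\le c_0^{7/2}\rho .
\]
So \eqref{eq:budget} holds for small $c_0$, and Lemma~\ref{lem:conveyor} gives $\Fl\ge\eta^2$.\qed

\subsection{Proof of Theorem~\ref{thm:memory}}
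Gradient descent with exact gradients has $W=S$. In \eqref{eq:sgd}, take $\gamma$ to be a small universal constant and $b=\rho^{1/3}$. This gives a floor of $\mathcal O(\rho^{2/3})$.

For Adam, Cauchy--Schwarz gives
\[
|\widehat m_t|\le B\sqrt{\widehat v_t},\qquad B:=\big(\mu_2(1-\beta_1^2/\beta_2)\big)^{-1/2}\ge1 .
\]
So every step has length at most $B\alpha$. Let $h=1/(4\pi B)$ and $\rho_0=h^3$, so that $\epsilon\le h$. If $\alpha>1/B$, then $k(h)=\alpha/(h+\epsilon)\ge2\pi$, and Lemma~\ref{lem:alias} gives a floor of at least $h^2$. Assume from now on that $\alpha\le1/B$.

Let $b=\rho^{1/3}/3$. Let $H\ge0$ have period $3/(4b)$ and vanish except for one trapezoid in each period. The trapezoid has height $1/4$, a plateau of width $1$, and two sides of width $1/2$. Its area is $3/8$, so $H$ has mean $b/2$. An antiderivative $J$ of $b/2-H$ is therefore periodic and $\frac12$-smooth, with range at most $3/8$.

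Let $x_t$ be the deterministic trajectory of Adam when it is fed $g_t=-b/2-H(x_t)$. This trajectory is increasing. Take $P_t$ from Lemma~\ref{lem:pump} and put $G_t=J+P_t$. Then $G_t'(x_t)=g_t$, and the drift per round is at most $24b^3/\Gamma\le\nu$. The run is admissible and has exact gradients.

We count the rounds spent in one period. Since $|\widehat m_t|\ge b/2$, every step has length at least $\alpha b/4$. So at most $1+8/(\alpha b)$ iterates lie under the trapezoid. After $t_0=\lceil2\mu_2^{-1}\log(1/b)\rceil$ consecutive rounds outside it,
\[
\widehat v_t\le b^2/4+\beta_2^{t_0}\le\tfrac54b^2 .
\]
As $\epsilon\le3b$, the steps then have length at least $\alpha/9$ until the next trapezoid. Each period therefore takes at most $C'/(\alpha b)$ rounds, where $C'$ depends only on $\beta_2$.

On the other hand, each plateau contains at least $\lfloor1/(B\alpha)\rfloor\ge1/(2B\alpha)$ iterates, and $g_t^2\ge1/16$ at each of them. The floor is thus at least $b/(32BC')$.\qed

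\subsection{Proof of Theorem~\ref{thm:switch}}
Let $R_j$ be the running sum of $\norm{\nabla_t}^2$ over the first rounds of the completed pairs assigned to $\mathcal A_j$. For odd $t$,
\[
\langle\bv g_t,\bv g_{t+1}\rangle-\norm{\nabla_t}^2=\langle\bv g_t-\nabla_t,\nabla_t\rangle+\langle\bv g_t,\bv g_{t+1}-\nabla_{t+1}\rangle+\langle\bv g_t,\nabla_{t+1}-\nabla_t\rangle .
\]
The first two terms are bounded martingale differences. The last has modulus at most $\delta_{t+1}$, because $\bt_{t+1}=\bt_t$. Let $N$ be the largest absolute difference between the score of $\mathcal A_j$ and $R_j$, over all $j$ and all times up to $T$. Assignments are predictable, so Doob's inequality gives $\E N\le\nu T+\mathcal O(K\sqrt T)$.

Fix an index $i$. When $\mathcal A_j$ is selected for the last time, its score is at most that of $\mathcal A_i$. Since $R_i$ is nondecreasing, at time $T$ we have $R_j\le R_i+2N+1$ for every $j$. Also $\norm{\nabla_{t+1}}^2\le\norm{\nabla_t}^2+2\delta_{t+1}$ for odd $t$. Therefore
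\begin{equation}\label{eq:balance}
\sum_{t=1}^T\norm{\nabla_t}^2\le2K(R_i+2N+1)+2\sum_{t=2}^T\delta_t+1 .
\end{equation}

List the odd rounds given to $\mathcal A_i$ as $t_1<t_2<\cdots$. Each $t_n-1$ is a stopping time, so these rounds form a run of $\mathcal A_i$ that satisfies Assumptions~\ref{as:1} and~\ref{as:2}. Extend this run to length $T$ by freezing its last objective (or $G_1$, if it is empty) and supplying exact gradients. By the triangle inequality its total drift is at most $\sum_t\delta_t$. It is therefore admissible, and it is split if the original run is split. Hence $\E R_i/T\le\Fl(\mathcal A_i)+o(1)$, and the same holds with $\Fs$ for split runs. Take expectations in \eqref{eq:balance} and use $(4K+2)\nu\le6K\rho$.\qed

\end{document}
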